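# ON THE PORTABILITY OF PRS UNDER NEUTRAL DRIFT AND RECOMBINATION

Claude

*Autonomous unpublished manuscript*

A polygenic risk score (PRS) usually predicts best in the population where it was trained. How much accuracy must be lost as populations diverge, and how should a study divide its sample among them? We answer both questions in the neutral coalescent with recombination, as the scaled genome length $\rho$ tends to infinity. The populations form a tree without migration, their split times are negative powers of $\rho$, and the sample size is of order $\rho/\log\rho$. Effects are Gaussian, shared by all populations, and carried by randomly chosen genotyped SNPs. History then enters through one matrix $\Theta$, which measures shared drift on a logarithmic time scale. When causal SNPs far outnumber training individuals, we prove three results. i) The best possible accuracies solve an explicit system of equations. With one training population, the explained fractions of genetic variance satisfy $1-r^2_{\rm target}=(1-r^2_{\rm source})^{\alpha}$, where $\alpha$ is a ratio of two entries of $\Theta$. ii) The standard PRS from one population explains less than the fraction $2\alpha/(2+\alpha)$ in the target, with or without a fixed threshold. iii) For heritability below one, the allocation that maximizes the worst accuracy is proportional to $\Theta^{-1}\mathbf 1$. Beyond an explicit sample size, a single-population study can be improved for every population, including its own, by moving part of the sample elsewhere.

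*Keywords and phrases:* Polygenic risk score, Portability, Linkage disequilibrium, Coalescent with recombination, Study design.

## 1. Introduction.

Genome-wide association studies (GWAS) estimate the marginal effects of many single-nucleotide polymorphisms (SNPs), and a PRS combines these estimates to predict a trait. With $n$ training individuals, $p$ independent SNPs and heritability $h^2$, the score built on all SNPs has squared accuracy $nh^2/(n+p/h^2)$ (Daetwyler, Villanueva and Woolliams, 2008; Zhao and Zou, 2019). Zhao and Zou also study how the number $m$ of causal SNPs affects thresholding. They apply their scores to cohorts outside the training study and close with a call for new experiments. Their model cannot guide the choice of cohort, because with independent standardized SNPs all populations are alike.

Real populations differ in linkage disequilibrium (LD), and accuracy falls with genetic distance from the training sample (Scutari, Mackay and Balding, 2016). This lack of portability is a leading obstacle to the clinical use of PRS (Martin et al., 2019).

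Existing theory is of two kinds. The first uses approximations. Goddard (2009) replaces a genome of $L$ Morgans, in a population of size $N_e$, by $2N_eL/\log(4N_eL)$ independent segments. Wientjes et al. (2016) extend this approach to several populations, and Wang et al. (2020) approximate relative accuracy from LD and allele frequencies. The second kind proves random matrix limits for particular estimators, taking the LD matrices as given (Zhao and Zhu, 2019; Zhao, Yang and Zhu, 2024). The decay of shared two-locus LD with time is classical (de Roos et al., 2008), but optimal prediction depends on joint LD moments of every order. We know of no earlier derivation of the best possible cross-population accuracy from a population history.

We give such a derivation for trees of recently separated, neutrally evolving populations. The main result, Theorem 3, covers all predictors and any allocation of the training sample. Theorems 1 and 2 treat the two scores of Zhao and Zou, and Theorem 4 solves the design problem. In our model the causal SNPs are genotyped, their effects are identical everywhere, and allele frequencies agree in the limit. The loss of accuracy is therefore caused by LD alone.

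The proofs draw on several earlier ideas. We express LD moments through ancestral lineages, as in McVean (2002). Expansions for large recombination rates were developed by Bhaskar and Song (2012), and the logarithmic scale of the ancestral process appears in Lambert, Miró Pina and Schertzer (2021). Expansions of traces over graphs are standard in random matrix theory (Male, 2020). For one population with dense SNPs, our generating function reduces to that of the free lognormal law of Sakuma and Yoshida (2013). Our subject is the coupling between populations.

## 2. Populations and Single SNP Analysis.

Time runs backward in units of $2N_e$ generations. The genome is $[0,\rho]$, where $\rho=4N_eL$, and it carries $p_0$ sites at independent uniform positions. Each site has two alleles, which mutate into each other at fixed positive rates. Haplotypes follow the coalescent with recombination (Hudson, 1983). A lineage is cut in an interval of length $d$ at rate $d/2$, and two lineages in a population of size $\eta N_e$ merge at rate $1/\eta$.

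**CONDITION 1.** *There is a fixed finite set of present-day populations, and there are fixed exponents $1=\zeta_0>\zeta_1>\dots>\zeta_J>\zeta_{J+1}=0$. The times $\rho^{-\zeta_1}<\dots<\rho^{-\zeta_J}$ divide the past into epochs $0,\dots,J$. In each epoch the populations are grouped into isolated ancestral populations of fixed relative sizes. All are separate in epoch $0$, groups can only unite going backward, and epoch $J$ has one population of size $N_e$.*

For $\xi\in(\zeta_{k+1},\zeta_k)$, set $q_{vw}(\xi)=1/\eta$ if $v$ and $w$ share an ancestral population of relative size $\eta$ in epoch $k$, and $q_{vw}(\xi)=0$ otherwise. Define

$$
\Theta_{vw}=\int_0^1q_{vw}(\xi)\,d\xi,\qquad M=\frac{\rho}{2\log\rho}.
$$

The number $M$ is Goddard's number of segments. For two populations of size $N_e$ that split $T$ generations ago, $\Theta_{11}=\Theta_{22}=1$ and $\Theta_{12}=\log(2N_e/T)/\log(4N_eL)$.

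The matrix $\Theta$ has positive entries. It is positive definite, because each epoch contributes a positive semidefinite matrix and epoch $0$ contributes a positive diagonal one. The tree structure gives $\Theta_{sv}<\Theta_{ss}$ for $v\ne s$, and $\Theta_{vw}\ge\min(\Theta_{vs},\Theta_{sw})$. Hence

$$
\Theta_{vw}\Theta_{ss}\ge\Theta_{vs}\Theta_{sw}. \tag{1}
$$

By de Finetti's theorem, each population has a random haplotype distribution, and sampled haplotypes are independent given these distributions. Let $f_{jv}$ be the allele frequency at site $j$ in population $v$. A fixed number of lineages at one site have probability $o(1)$ of merging or mutating before epoch $J$. Thus $f_{jv}-f_{jw}=o_p(1)$, and $f_{jv}$ converges in law to a variable $f$ with the stationary beta distribution.

Fix $f_0\in(0,1/2)$, and call site $j$ a SNP if $f_0\le f_{j1}\le1-f_0$, where population 1 serves as a reference. An individual $i$ from population $v$ has two haplotypes and allele counts $\tilde x_{ij}\in\{0,1,2\}$. Its standardized genotypes are

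$$
x_{ij}=\{\omega(f_{j1})/2\}^{1/2}(\tilde x_{ij}-2f_{jv}),\qquad
\omega(f)=\frac{\mathrm I(f_0\le f\le1-f_0)}{f(1-f)}.
$$

They are bounded, and they vanish at sites that are not SNPs. Let $\Sigma_v$ be their covariance matrix in population $v$.

The training sample has $n_v$ individuals from population $v$, with $n=\sum_vn_v$. Its genotype matrix is $\mathbf X$, with columns $\mathbf x_j$. A uniformly random set of $m_0$ sites is causal. Let $p$ and $m$ be $p_0$ and $m_0$ multiplied by $\Pr(f_0\le f\le1-f_0)$, so that they are the asymptotic expected numbers of SNPs and causal SNPs. For fixed $h^2\in(0,1]$, the polygenic model is

$$
\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon, \tag{2}
$$

where $\beta_j\sim N(0,h^2/m)$ at causal sites, $\beta_j=0$ elsewhere, and $\epsilon_i\sim N(0,1-h^2)$. All these draws are independent of each other and of the genotypes. Single SNP analysis yields $Z_j=\mathbf x_j^T\mathbf y/\sqrt n$.

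**CONDITION 2.** *As $\rho\to\infty$, we have $m\to\infty$ and*

$$
n_v/M\to\nu_v\in[0,\infty),\qquad M/p\to a\in[0,\infty),\qquad M/m\to b\in[a,\infty],
$$

*with $\bar\nu=\sum_v\nu_v>0$.*

The case $b=0$ is the highly polygenic case $m/n\to\infty$. It forces $a=0$.

## 3. PRS.

The accuracy $A_v^2$ of a predictor is its squared correlation with the phenotype of a new individual from population $v$. The correlation is conditional on the haplotype distributions, the training data and $\boldsymbol\beta$. A constant predictor has accuracy zero. We write $r_v^2$ for the limit of $A_v^2/h^2$. All proofs are in Appendix A.

### 3.1. GWAS-PRS.

GWAS-PRS gives SNP $j$ the weight $Z_j$. Put

$$
\phi_v=\sum_w(\Theta_{vw}+a)\nu_w,\qquad
\psi_v=\sum_w(\Theta_{vw}+a)\nu_w\phi_w+\tfrac12(\phi_v^2-a^2\bar\nu^2).
$$

**THEOREM 1.** *Under model (2) and Conditions 1 and 2, GWAS-PRS satisfies, in every population $v$,*

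$$
A_v^2=\frac{h^4\phi_v^2}{\phi_v+h^2\psi_v}+o_p(1).
$$

**REMARK 1.** Formally setting $\Theta=0$ returns $nh^2/(n+p/h^2)$. Suppose instead that $a=0$ and the whole sample comes from a source population $s$. Define the *portability exponent* $\alpha_v=\Theta_{sv}/\Theta_{ss}\in(0,1]$, and let $\theta=\Theta_{ss}\bar\nu$. Then

$$
r_v^2=\frac{\alpha_vh^2\theta}{1+(1+\alpha_v/2)h^2\theta}<\frac{2\alpha_v}{2+\alpha_v}.
$$

This ceiling holds for every $\bar\nu$.

### 3.2. Threshold-PRS.

Threshold-PRS gives SNP $j$ the weight $Z_j\,\mathrm I(|Z_j|>c)$.

**THEOREM 2.** *Under model (2) and Conditions 1 and 2, let $b=0$ and fix $c\ge0$. In every population, threshold-PRS has the same limiting accuracy as GWAS-PRS.*

### 3.3. The best possible score.

Let $\lambda=(1-h^2)/h^2$ and $\delta(u)=u/(\lambda+u)$. The best linear unbiased predictor (BLUP) has weights $\mathbf X^T(\mathbf X\mathbf X^T+p\lambda\mathbf I)^{+}\mathbf y$, where $+$ denotes the pseudoinverse. The oracle BLUP uses only the causal columns, with $m$ in place of $p$.

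**THEOREM 3.** *Assume model (2) and Conditions 1 and 2, with $b<\infty$. If $h^2<1$, the equations*

$$
u_v=\Big\{1-b\sum_w\nu_w\delta(u_w)\Big\}\exp\Big\{-\sum_w\Theta_{vw}\nu_w\delta(u_w)\Big\} \tag{3}
$$

*have a unique solution with all $u_v\in(0,1]$. If $h^2=1$, set $u_v=(1-b\bar\nu)_+\exp(-\sum_w\Theta_{vw}\nu_w)$.*

*Every predictor, linear or not, satisfies*

$$
A_v^2\le h^2(1-u_v)+o_p(1),
$$

*even if it uses the individual-level data, the causal set and all haplotype distributions. The oracle BLUP attains the bound in all populations at once. If $a=b$, and in particular if $m/n\to\infty$, the ordinary BLUP attains it too.*

**REMARK 2 (Portability law).** With $b=0$ and a single source $s$, equation (3) gives

$$
1-r_v^2=(1-r_s^2)^{\alpha_v}. \tag{4}
$$

The exponent depends on neither heritability nor sample size. If $\alpha_v=1/2$, an optimal score that explains 75% of the genetic variance in its source explains 50% in the target.

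**REMARK 3.** Portability is asymmetric. The size of the target after the split does not enter (4). For $h^2<1$, a bottleneck in the source after the split raises accuracy in the source and lowers it in the target.

## 4. Study design.

We now fix the total $\bar\nu$ and choose $\boldsymbol\nu=(\nu_v)$. Accuracy means the limit $h^2(1-u_v)$ in Theorem 3.

**THEOREM 4.** *In the setting of Theorem 3, let $b=0$ and $h^2<1$, with at least two populations.*

*(i) The smallest accuracy among the populations is maximized uniquely by*

$$
\boldsymbol\nu^*=\bar\nu\,\frac{\Theta^{-1}\mathbf 1}{\mathbf 1^T\Theta^{-1}\mathbf 1}.
$$

*All its entries are positive, and it gives every population the same accuracy.*

*(ii) Fix a source $s$. For $w\ne s$, let $x_w$ be the unique positive root of*

$$
\alpha_w(1+\lambda e^{x})=1+\lambda e^{\alpha_wx}.
$$

*Put $x_*=\min_{w\ne s}x_w$ and $\nu_c=x_*(1+\lambda e^{x_*})/\Theta_{ss}$. If $\bar\nu\le\nu_c$, sampling only from $s$ maximizes the accuracy in $s$. If $\bar\nu>\nu_c$, moving a small part of that sample to a suitable other population strictly increases the accuracy in every population, including $s$.*

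**REMARK 4.** Regard the population tree as an electrical network in which a branch of relative size $\eta$ in epoch $k$ has resistance $(\zeta_k-\zeta_{k+1})/\eta$. Send a unit current from the root to the grounded leaves. Since $(\Theta\boldsymbol\nu)_v$ is the voltage drop to leaf $v$ under the flow $\boldsymbol\nu$, the current reaching $v$ is $\nu_v^*/\bar\nu$. The same shares serve every heritability and budget.

**REMARK 5.** Take two populations with $\Theta_{ss}=1$, $\alpha_w=1/2$ and $h^2=1/2$. Then $\nu_c\approx12.0$, and at that size the single-population score explains about 83% of the genetic variance at home. Beyond this point, an individual from the other population is worth more to $s$ than another individual from $s$.

## 5. Discussion.

Equation (3) shows how samples from different populations combine. When $b=0$, an individual from $w$ contributes $\Theta_{vw}\delta(u_w)/M$ to $-\log u_v$. The factor $\Theta_{vw}$ measures shared history. The factor $\delta(u_w)$ is the genetic share of the variance still unexplained in $w$. A heavily sampled population has the larger first factor and eventually the smaller second one, which explains Theorem 4(ii).

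The results have a definite scope. We treat one chromosome with a uniform map, known allele frequencies and trait means, and no migration or selection. Split times vanish on the coalescent scale, so populations with substantial frequency differences are not covered. When $a<b$, the bound of Theorem 3 is shown to be attained only with knowledge of the causal set. Theorem 2 concerns unpruned SNPs and a fixed threshold. Finally, we prove no convergence rate and report no simulations. We expect corrections that decay only logarithmically in $\rho$, so the numerical examples illustrate the limits and are not forecasts for a particular cohort.

## APPENDIX A: PROOF

Constants $C$ do not depend on $\rho$ or on the site positions.

### A.1. Moments of genotype products.

In this subsection $\omega$ is replaced by a nonnegative polynomial, while $p$ keeps its value. Put

$$
\vartheta_k=(p_0/p)\,\mathrm E\big[\{\omega(f)f(1-f)\}^k\big].
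$$

For the original weight, every $\vartheta_k$ equals one.

Let $H$ be a connected multigraph with even degrees, $|H|$ vertices and $k\ge1$ edges, with loops allowed. Its vertices are distinct individuals, labelled by population. Its cycle space has dimension $\gamma=k-|H|+1$. Call $H$ a *cactus* if its edges can be partitioned into $\gamma$ cycles. These then form a basis of the cycle space, so every even subgraph is a union of them.

Let $\mathcal P$ partition the edges into $\ell$ classes. Give each class its own site, write $j(e)$ for the site of edge $e$, and define

$$
\mathcal M(H,\mathcal P)=\mathrm E\prod_{e=ii'}x_{i,j(e)}x_{i',j(e)}.
$$

A *pinch* chooses two distinct vertices of a cycle, divides the cycle there into two arcs, and closes each arc into a cycle. Each new vertex takes the label of either chosen vertex. For a cactus with $g=\ell-\gamma\ge0$, define

$$
\mathcal J(H,\mathcal P)=\sum\int_{1>\xi_1>\dots>\xi_g>0}\prod_{i=1}^gq_{v_iw_i}(\xi_i)\,d\xi.
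$$

The sum is over sequences of $g$ pinches that turn the cycles of $H$ into the classes of $\mathcal P$, and $v_i,w_i$ are the labels chosen at the $i$th pinch. The choice of new labels is immaterial, because populations united at one time are united at all older times. Set $\mathcal J=0$ if $H$ is not a cactus.

**PROPOSITION A1.** *Under Condition 1, if $g=\ell-\gamma\ge0$, then*

$$
(p_0/p)^\ell M^g\,\mathcal M(H,\mathcal P)\to\mathcal J(H,\mathcal P)\prod_{P\in\mathcal P}\vartheta_{|P|}.
$$

*Proof.* We condition on the positions of the $\ell$ sites until Step 5.

*Step 1: cancellation.* Expand each genotype over its two haplotypes. The moment becomes $2^{-k}$ times a sum of $4^k$ terms, one for each choice of a haplotype at every edge end. Fix one term.

Each edge end is a *real token* $\tau$, with a site, a haplotype and an allele $\tilde x_\tau$. Give it a *ghost* $\tau^*$, which is the same site on a fresh haplotype from the same population. Add finitely many tokens on fresh haplotypes from population 1, enough to form a bounded unbiased estimate $\hat\omega$ of the polynomial $\prod_e\omega(f_{j(e),1})$. The chosen term equals $\mathrm EF$, where

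$$
F=\hat\omega\prod_{\tau\ \rm real}(\tilde x_\tau-\tilde x_{\tau^*}).
$$

Let $\mathcal T$ be the set of all tokens. Ancestral lineages define a Markov process on partitions of $\mathcal T$, which moves by cuts and merges. It starts at the partition $\pi_0$ into sampled haplotypes. Call a partition *dead* if some $\tau$ and its ghost are both singletons, and *alive* otherwise.

Tokens at the same site never separate once merged. So at the first dead state, neither $\tau$ nor $\tau^*$ has coalesced in the tree at their site. Their future is exchangeable, and exchanging them changes the sign of $F$. The conditional mean of $F$ at that time is therefore zero. At any stopping time not later than the first dead state, it follows that

$$
|\mathrm E(F\mid\text{past})|\le C\Pr(\text{never dead}\mid\text{past}). \tag{A.1}
$$

*Step 2: a survival bound.* Rank the gaps between adjacent sites as $d_1>\dots>d_{\ell-1}$. Cutting the genome at the $r-1$ largest gaps divides $\mathcal T$ into $r$ classes. Call this partition $\chi_r$. Let $N_r(\pi)$ be the least number of merges that turn $\pi$ into some $\sigma$ for which the common refinement $\sigma\wedge\chi_r$ is alive, ignoring population labels.

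Coarsening preserves being alive. Hence $N_r$ is nondecreasing in $r$, a cut cannot decrease it, and a merge decreases it by at most one.

Let $\bar q$ bound the merge rates and put $\Lambda=4\bar q|\mathcal T|^2$. Set $D_i=\max(1,d_i/\Lambda)$ and $D_\ell=1$, and define

$$
W(\pi)=\prod_{r=2}^{\ell}(D_r/D_{r-1})^{N_r(\pi)}.
$$

A cut does not increase $W$. If $N_r(\pi)=0$, a merge multiplies $W$ by at most $D_r$.

Stop the process when it is dead or when no block straddles a gap longer than $\Lambda$. This happens almost surely. Before then, let $d_r$ be the largest straddled gap. The current state $\pi$ is alive and refines $\chi_r$, so $N_r(\pi)=0$.

Consider $U(\pi)=2^{-|\pi|}W(\pi)$, where $|\pi|$ counts blocks. Cuts occur at rate at least $\Lambda D_r/2$, and each multiplies $U$ by at most $1/2$. Merges occur at rate at most $\bar q|\mathcal T|^2/2$, and each multiplies $U$ by at most $2D_r$. Thus the stopped process $U$ is a supermartingale. If it stops in a live state, then $W=1$. Optional stopping and (A.1) now give, from any current state $\pi$ and time,

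$$
|\mathrm E(F\mid\text{past})|\le CW(\pi). \tag{A.2}
$$

Write $W_r=\prod_{i=r}^{\ell-1}D_i^{-1}$. By telescoping, $W(\pi)\le W_r$ whenever

$$
N_t(\pi)\ge t-r\quad\text{for all }t\ge r. \tag{A.3}
$$

*Step 3: the initial state.* Let $\pi_H$ group real tokens by vertex and leave all other tokens single. Then $\pi_0$ refines $\pi_H$, and $|\pi_H|=|\mathcal T|-2k+|H|$.

Suppose $N$ merges turn $\pi_H$ into $\sigma$, with $\sigma\wedge\chi_r$ alive. At least $2k$ tokens are not singletons in $\sigma\wedge\chi_r$, so this partition has at most $|\mathcal T|-k$ blocks. Those blocks are the edges of the bipartite intersection graph of $\sigma$ and $\chi_r$, which is connected because $H$ is. Hence

$$
|\mathcal T|-k\ge|\sigma\wedge\chi_r|\ge|\pi_H|-N+r-1.
$$

This gives $N\ge r-\gamma$. So $\pi_0$ satisfies (A.3) with $r=\gamma$, and

$$
|\mathrm EF|\le C\prod_{i=\gamma}^{\ell-1}\max(1,d_i)^{-1}. \tag{A.4}
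$$

Call a state *of level $r$* if its real tokens are in pairs, its other tokens are single, and the pairs link the edges of each class of $\chi_r$ into one cycle.

If $N_\gamma(\pi_0)=0$, the count above is an equality. It forces $\pi_0\wedge\chi_\gamma=\pi_H\wedge\chi_\gamma$, with all real tokens in pairs. Each of the $\gamma$ classes is then a union of cycles. Since $H$ has at most $\gamma$ edge-disjoint cycles, $H$ is a cactus whose cycles are these classes, and $\pi_0\wedge\chi_\gamma$ has level $\gamma$. Conversely, for such a cactus exactly $2^k$ haplotype choices give $N_\gamma(\pi_0)=0$, since each of the $k$ pairs must lie on one haplotype. This cancels the factor $2^{-k}$.

*Step 4: separated gaps.* Suppose all gaps tend to infinity. Suppose also that $d_i\asymp\rho$ for $i<\gamma$, and $d_{\gamma+i-1}=\rho^{\xi_i}$ for fixed $1>\xi_1>\dots>\xi_g>0$ different from the epoch exponents.

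If $N_\gamma(\pi_0)\ge1$, then $\mathrm EF=o(W_\gamma)$. Indeed, for $\gamma=1$ the initial state is dead, and otherwise (A.2) gains a factor $D_\gamma/D_{\gamma-1}\to0$.

If $N_\gamma(\pi_0)=0$, we follow the process through two alternating phases, starting at $r=\gamma$. Property (A.3) is maintained throughout.

(a) Suppose $\pi\wedge\chi_r$ has level $r$ but differs from $\pi$. Call cuts at the $r-1$ largest gaps *regular*. They occur at rate at least $d_{r-1}/2$. Any other cut has probability $o(1)$ and leaves $W\le W_r$. A merge has probability $O(1/d_{r-1})$ and leaves $W\le D_rW_r$. By (A.2), irregular jumps contribute $o(W_r)$ to the conditional mean of $F$. A bounded number of regular cuts leads to $\pi\wedge\chi_r$.

(b) Suppose $\pi$ has level $r<\ell$. Gap $r$ is straddled by an even number $2s\ge2$ of pairs, all in one cycle. Every cut leads to a dead state, and the next jump is a merge with probability $O(1/d_r)$. A merge that leaves $N_{r+1}\ge1$ leaves $W\le(D_{r+1}/D_r)W_{r+1}$, so it contributes $o(W_r)$.

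To achieve $N_{r+1}=0$, the new block must contain, for each of the $4s$ tokens in straddling pairs, that token or its ghost. It has at most four tokens. So $s=1$, and the merge joins the two straddling pairs. Call this merge *regular*. It leads to phase (a) with $r+1$, and its effect on the cycles is a pinch.

Regular jumps reach the phases with index $r$ with probability $O(\prod_{i=\gamma}^{r-1}d_i^{-1})$. Thus all histories with an irregular jump before level $\ell$ contribute $o(W_\gamma)$. Fully regular histories exist only if $\chi_\gamma,\dots,\chi_\ell$ is a sequence of pinches.

To weigh these histories, compare with an auxiliary process. It makes only regular cuts in phase (a), and it makes the regular merge at rate $d_r$ in phase (b). The likelihood ratio is the product of the true merge rates divided by the $d_r$, times an exponential factor. That factor is at most one and tends to one in probability, since each true total jump rate exceeds the auxiliary rate by a relative amount $o(1)$. Under the auxiliary law, the $i$th merge occurs at a time of exact order $\rho^{-\xi_i}$ in probability. Its true rate is therefore $q_{v_iw_i}(\xi_i)$ with probability tending to one.

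Level $\ell$ is reached at time $o_p(1)$. With probability tending to one, no mutation occurs by then, and no further event occurs before epoch $J$. Every block now lies at a single site. A later merge across sites is undone by the next jump with probability $1-o(1)$, after time $o_p(1)$. The trees at the $\ell$ sites therefore converge to independent Kingman coalescents. The site of class $P$ carries $|P|$ pairs, and each pair contributes the variance $f(1-f)$. Consequently

$$
\mathrm EF\prod_{i=\gamma}^{\ell-1}d_i\to\prod_{i=1}^gq_{v_iw_i}(\xi_i)\prod_{P\in\mathcal P}\mathrm E\big[\{\omega(f)f(1-f)\}^{|P|}\big]
$$

for a sequence of pinches, and the limit is zero in all other cases.

*Step 5: integration.* For each order of the sites and each ranking of the gaps, the ranked gaps have subdensity $\rho^{-\ell}(\rho-\sum_id_i)_+$. By (A.4), the region where $d_i<1$ for some $i\ge\gamma$ contributes $o(M^{-g})$.

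Elsewhere substitute $d_i=\rho s_i$ for $i<\gamma$ and $d_{\gamma+i-1}=\rho^{\xi_i}$. The measure becomes

$$
(\log\rho/\rho)^g\Big(1-\sum_id_i/\rho\Big)_+\Big(\prod_{i\ge\gamma}d_i\Big)\,ds\,d\xi.
$$

The bound (A.4) allows dominated convergence with the limit from Step 4. The integral of $(1-\sum s_i)_+$ over ordered positive $s_i$ is $1/\{\gamma!(\gamma-1)!\}$.

Each pinch sequence arises from $\gamma!(\gamma-1)!\,2^g$ choices of order and ranking. These choices order the cycles, rank the gaps between them, and select the left arc at each pinch. Since $(2\log\rho/\rho)^g=M^{-g}$, the proposition follows. ∎

### A.2. Mixed traces.

Put $\hat{\mathbf S}=\mathbf X^T\mathbf X/p$, $\mathbf G=\mathbf X\mathbf X^T/p$ and $\mathbf S_v=M\Sigma_v/p$. Let $\|\mathbf B\|_k=(M^{-1}\mathrm E\operatorname{tr}|\mathbf B|^k)^{1/k}$. By the implicit function theorem, the equations

$$
R_v=\Big(1+a\sum_wK_w\Big)\exp\Big(\sum_w\Theta_{vw}K_w\Big),\qquad K_w=\frac{\nu_wzR_w}{1-zR_w} \tag{A.5}
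$$

have a unique solution analytic near $z=0$.

**PROPOSITION A2.** *Under Conditions 1 and 2, the norms $\|\mathbf S_v\|_k$ and $\|\hat{\mathbf S}\|_k$ are bounded for each $k\ge1$. In probability,*

$$
M^{-1}\operatorname{tr}(\mathbf S_v\hat{\mathbf S}^k)\to[z^k]R_v\quad(k\ge0),\qquad
M^{-1}\operatorname{tr}\hat{\mathbf S}^k\to[z^k]\sum_wK_w\quad(k\ge1).
$$

By Hölder's inequality, the trace of any fixed product of these matrices is then $O_p(M)$.

*Proof. Step 1: polynomial weights.* For any two individuals write $G_{ii'}=p^{-1}\sum_jx_{ij}x_{i'j}$. Grouping equal site indices gives

$$
M^{|H|-1}\mathrm E\prod_{e=ii'}G_{ii'}=\sum_{\mathcal P}\{1+o(1)\}(M/p)^{k-\ell}(p_0/p)^\ell M^{\ell-\gamma}\mathcal M(H,\mathcal P). \tag{A.6}
$$

Terms with $\ell<\gamma$ vanish because $\mathcal M$ is bounded. By Proposition A1, the limit is zero unless $H$ is a cactus. For a cactus it is a product over cycles, since pinches in different cycles interleave freely. Denote the factor for a cycle with labels $w_0,\dots,w_k$ by $\kappa(w_0,\dots,w_k)$. Single cycles give the limits of $\|\mathbf S_v\|_k^k$.

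Let $\mathbf x_0$ be the genotype vector of a new individual from $v$. Then $p^{-1}\mathbf x_0^T\hat{\mathbf S}^k\mathbf x_0$ is a sum over closed walks that visit this individual only at their ends. A labelled walk shape has $\{\prod\nu_w+o(1)\}M^{|H|-1}$ realizations, where the product runs over the other vertices. So the mean converges by (A.6).

For the second moment, consider two such walks. If their union is a cactus, each walk is a union of its cycles. Adding cycle-space dimensions shows that the walks then share only the root. Conversely, two cacti joined at the root form a cactus. The second moment therefore converges to the square of the limiting mean. Averaging over $\mathbf x_0$ gives $L^2$ convergence of $M^{-1}\operatorname{tr}(\mathbf S_v\hat{\mathbf S}^k)$. The same argument applies to $(\mathbf G^k)_{ii}$, and hence to $M^{-1}\operatorname{tr}\hat{\mathbf S}^k$. All these limits are polynomials in the $\vartheta_j$ without constant term.

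*Step 2: the original weight.* Choose uniformly bounded polynomials $\omega^-\le\omega\le\omega^+$ such that $\omega^\circ=\omega^+-\omega^-$ tends to zero away from the two jumps of $\omega$. Superscripts indicate the weight used. Then $\vartheta_j^+\to1$ and $\vartheta_j^\circ\to0$.

Each matrix $\mathbf S\in\{\mathbf S_v,\hat{\mathbf S}\}$ has the form $\Omega^{1/2}\mathbf B\Omega^{1/2}$, where $\Omega=\operatorname{diag}\{\omega(f_{j1})\}$ and $\mathbf B\succeq0$ does not involve the weight. Thus $\|\mathbf S\|_k\le\|\mathbf S^+\|_k$. Since $(\sqrt{\omega^+}-\sqrt\omega)^2\le\omega^\circ$, Hölder's inequality applied to the factors $\Omega^{1/2}\mathbf B^{1/2}$ gives

$$
\|\mathbf S^+-\mathbf S\|_k\le2\|\mathbf S^+\|_k^{1/2}\|\mathbf S^\circ\|_k^{1/2}.
$$

Let $\rho\to\infty$ and then improve the approximation. The right side tends to zero, so the trace limits hold for $\omega$, with all $\vartheta_j=1$.

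*Step 3: identification.* Let $\kappa_\xi$ be $\kappa$ with all pinch exponents restricted to $(0,\xi)$. Then $\kappa_0(w_0,\dots,w_k)=a^k$. Separating the first pinch gives, for almost every $\xi$,

$$
\partial_\xi\kappa_\xi(w_0,\dots,w_k)=\sum_{i<j}q_{w_iw_j}(\xi)\,\kappa_\xi(w_j,w_{i+1},\dots,w_{j-1})\,\kappa_\xi(w_0,\dots,w_i,w_{j+1},\dots,w_k).
$$

Define the formal series

$$
\Phi_v(\mathbf t,\xi)=\sum_{k\ge0}\sum_{w_1,\dots,w_k}\kappa_\xi(v,w_1,\dots,w_k)\,t_{w_1}\cdots t_{w_k},
$$

and put $Q_v=\sum_wq_{vw}(\xi)t_w\Phi_w$. The terms with $i=0$ and $i\ge1$ give the two parts of

$$
\partial_\xi\Phi_v=Q_v\Phi_v+\sum_wQ_wt_w\,\partial_{t_w}\Phi_v.
$$

Along the formal characteristics $\dot t_w=-Q_wt_w$ we have $\dot\Phi_v=Q_v\Phi_v$. Hence each $K_w=t_w\Phi_w$ is constant. At $\xi=0$,

$$
\Phi_v=\Big(1-a\sum_wt_w\Big)^{-1}=1+a\sum_wK_w.
$$

Integrating to $\xi=1$ yields $\Phi_v=(1+a\sum_wK_w)\exp(\sum_w\Theta_{vw}K_w)$.

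Finally, let $R_v(z)$ generate the limits of $M^{-1}\operatorname{tr}(\mathbf S_v\hat{\mathbf S}^k)$. A closed cactus walk from a vertex labelled $w$ is a sequence of excursions, so such walks have generating function $(1-zR_w)^{-1}$. An excursion is one cycle through the root, with a closed cactus walk attached at each other vertex. Therefore $R_v=\Phi_v(\mathbf t,1)$ with $t_w=\nu_wz/(1-zR_w)$. This is (A.5). ∎

### A.3. Proof of Theorem 1.

Write $|\mathbf d|_v^2=\mathbf d^T\Sigma_v\mathbf d$, and condition on the haplotype distributions and $\mathbf X$. For a symmetric matrix $\mathbf B$ determined by them, $\boldsymbol\beta^T\mathbf B\boldsymbol\beta$ has mean $h^2p^{-1}\operatorname{tr}\mathbf B$. Treating its diagonal and off-diagonal parts separately bounds its variance by

$$
C\Big\{\frac1{mp}\sum_jB_{jj}^2+\frac1{p^2}\operatorname{tr}\mathbf B^2\Big\}.
$$

Apply this to $\Sigma_v$, to the symmetric part of $\Sigma_v\hat{\mathbf S}$, and to $\hat{\mathbf S}\Sigma_v\hat{\mathbf S}$. The second term is $O_p(1/M)$ by Proposition A2. The first is $O_p(1/m)$, because $(\Sigma_v)_{jj}\le C$, $\hat S_{jj}\le CM/p$, and Cauchy–Schwarz gives

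$$
(\Sigma_v\hat{\mathbf S})_{jj}^2\le(\Sigma_v)_{jj}(\hat{\mathbf S}\Sigma_v\hat{\mathbf S})_{jj},\qquad
(\hat{\mathbf S}\Sigma_v\hat{\mathbf S})_{jj}^2\le\hat S_{jj}(\hat{\mathbf S}\Sigma_v\hat{\mathbf S}\Sigma_v\hat{\mathbf S})_{jj}.
$$

Rescale the weights to $\hat{\mathbf d}=\hat{\mathbf S}\boldsymbol\beta+\mathbf X^T\boldsymbol\epsilon/p$. The quantity $|\mathbf X^T\boldsymbol\epsilon/p|_v^2$ has mean $(1-h^2)p^{-1}\operatorname{tr}(\Sigma_v\hat{\mathbf S})$, and the cross terms between $\boldsymbol\beta$ and $\boldsymbol\epsilon$ have mean zero. Each has variance at most $CM^{-2}$ times the trace of a product of $\mathbf S_v$ and $\hat{\mathbf S}$, which is $O_p(1/M)$.

Expanding (A.5) gives $R_v=1+\phi_vz+(\phi_v+\psi_v)z^2+\cdots$. Hence, in probability,

$$
|\boldsymbol\beta|_v^2\to h^2,\qquad\boldsymbol\beta^T\Sigma_v\hat{\mathbf d}\to h^2\phi_v,\qquad|\hat{\mathbf d}|_v^2\to\phi_v+h^2\psi_v.
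$$

The phenotypic variance tends to one, and the formula follows. ∎

### A.4. Proof of Theorem 2.

A superscript $\mathrm c$ denotes restriction to causal sites, with $m$ in place of $p$. Their positions are independent and uniform, so Proposition A2 applies to them with $b$ in place of $a$.

Condition on the haplotype distributions, $\mathbf X$ and the causal set. Then $\mathbf Z\sim N(0,\Gamma)$, where $\Gamma=\mathbf X^T\{h^2\mathbf G^{\rm c}+(1-h^2)\mathbf I\}\mathbf X/n$. Write $\Sigma=\Sigma_v$. We have

$$
\frac M{p^2}\operatorname{tr}\Gamma^2=O_p(1),\qquad
\frac1p\sum_j\Big\{\frac Mp(\Sigma^2)_{jj}\Big\}^2=O_p(1),\qquad
\frac M{p^2}\sum_{j,l}\Sigma_{jl}^4=o_p(1). \tag{A.7}
$$

The first two follow from Proposition A2, using Hölder's inequality and $\{(\Sigma^2)_{jj}\}^2\le\Sigma_{jj}(\Sigma^3)_{jj}$. For the third, the diagonal contributes $O(M/p)$. After replacing $\omega$ by $\omega^+$, each off-diagonal expectation is the moment of a four-cycle whose edges alternate between two sites. No pinch produces that partition, so Proposition A1 makes it $o(1/M)$.

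Next let $\bar\theta=\boldsymbol\nu^T\Theta\boldsymbol\nu/\bar\nu$. We claim that

$$
p^{-1}\sum_{j\text{ a SNP}}|\Gamma_{jj}-(1+h^2\bar\theta)|=o_p(1). \tag{A.8}
$$

For a polynomial weight put $U_j=|\mathbf x_j|^2/n$ and $T_j=\mathbf x_j^T\mathbf G\mathbf x_j/n$. The quantity $p^{-1}\sum_j\mathrm ET_j^2$ is a sum over closed four-step walks whose first and third edges share a site. A term with $\ell$ sites is at most a constant times $(M/p)^{3-\ell}M^{\ell-\gamma}|\mathcal M|$, so only $\ell=3$ survives. Each of the other two edges is then a loop or is pinched off, and each contributes $\vartheta_1(1+\bar\theta)$. The limit is $\vartheta_2\vartheta_1^2(1+\bar\theta)^2$.

Walks of lengths three and two likewise give the limits $\vartheta_2\vartheta_1(1+\bar\theta)$ for $T_jU_j$ and $\vartheta_2$ for $U_j^2$. Thus

$$
p^{-1}\sum_j\mathrm E\{T_j-\vartheta_1(1+\bar\theta)U_j\}^2\to0.
$$

Take the weight $\omega^+$. The original columns are the $\omega^+$ columns times factors in $[0,1]$, so this conclusion holds for the original columns and the matrix $\mathbf G^+$. For symmetric $\mathbf B$,

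$$
\frac1{pn}\sum_j|\mathbf x_j^T\mathbf B\mathbf x_j|\le(n^{-1}\operatorname{tr}\mathbf G^2)^{1/2}(n^{-1}\operatorname{tr}\mathbf B^2)^{1/2}.
$$

We may therefore replace $\mathbf G^+$ by $\mathbf G$ as the approximation improves, since $0\preceq\mathbf G^+-\mathbf G\preceq\mathbf G^\circ$. We may then replace $\mathbf G$ by $\mathbf G^{\rm c}$, since sampling bounded terms gives $\mathrm E\operatorname{tr}(\mathbf G^{\rm c}-\mathbf G)^2\le Cn^2/m=o(n)$. At a SNP, $U_j$ is bounded and tends to one in probability. This proves (A.8).

Let $\mu(s)=\mathrm E\{N^2\mathrm I(\sqrt s|N|>c)\}$ for standard normal $N$. Put $\mu_j=\mu(\Gamma_{jj})$, $\mu_*=\mu(1+h^2\bar\theta)>0$, and $e_j=Z_j\mathrm I(|Z_j|>c)-\mu_*Z_j$. The linear Hermite part of $e_j$ is $(\mu_j-\mu_*)Z_j$. The remainder is odd and has variance at most $\Gamma_{jj}$. Mehler's formula gives

$$
|\mathrm Ee_je_l|\le|\Gamma_{jl}|\{|\mu_j-\mu_*|+\operatorname{Corr}^2(Z_j,Z_l)\}\le2|\Gamma_{jl}|.
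$$

Fix $\varepsilon>0$, and call a SNP good if $\Gamma_{jj}\ge1/2$ and $|\mu_j-\mu_*|\le\varepsilon$. By (A.8), all but $o_p(p)$ SNPs are good.

Now consider $(M/p^2)\sum_{j,l}|\Sigma_{jl}\,\mathrm Ee_je_l|$. By Cauchy–Schwarz and (A.7), pairs with a member that is not good contribute $o_p(1)$, as do pairs with $|\Sigma_{jl}|>\varepsilon$. Every remaining summand is at most $\varepsilon|\Sigma_{jl}\Gamma_{jl}|+2\varepsilon\Gamma_{jl}^2$, so these contribute $\varepsilon O_p(1)$.

Hence $|\mathbf e|_v^2=o_p(p^2/M)$. By Section A.3, $|\mathbf Z|_v^2$ has exact order $p^2/M$. The two scores therefore have correlation tending to one in population $v$. ∎

### A.5. Proof of Theorem 3.

*The trace limit.* Let $\lambda>0$ and $\Pi_\lambda=\lambda(\hat{\mathbf S}^{\rm c}+\lambda\mathbf I)^{-1}$. The numbers $m^{-1}\operatorname{tr}\{\Sigma_v^{\rm c}(\hat{\mathbf S}^{\rm c})^k\}$ are the moments of a positive measure on $[0,\infty)$. Their limits in Proposition A2 grow at most geometrically. The measure therefore converges weakly, in probability, to a compactly supported probability measure. The same reasoning applies to the eigenvalue distribution of $\mathbf G^{\rm c}$.

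Equation (A.5), with $b$ in place of $a$, extends analytically along $z<0$. Evaluating at $z=-1/\lambda$ gives

$$
m^{-1}\operatorname{tr}(\Sigma_v^{\rm c}\Pi_\lambda)\to u_v,\qquad M^{-1}\operatorname{tr}(\mathbf I-\Pi_\lambda)\to\sum_w\nu_w\delta(u_w), \tag{A.9}
$$

where the numbers $u_v=R_v(-1/\lambda)\in(0,1]$ solve (3).

For uniqueness put $\Delta_w=\nu_w\delta(u_w)$. When $\nu_w>0$, equation (3) reads

$$
\log\lambda+\log\frac{\Delta_w}{\nu_w-\Delta_w}+(\Theta\boldsymbol\Delta)_w-\log\Big(1-b\sum_v\Delta_v\Big)=0.
$$

The left sides form the gradient of a strictly convex function on a convex domain. So $\boldsymbol\Delta$ is unique, and it determines every $u_v$.

*The case $h^2=1$.* Let $\Pi_0$ project onto the kernel of $\hat{\mathbf S}^{\rm c}$, so that $\Pi_0\preceq\Pi_\lambda$. We show that the first limit in (A.9) also holds at $\lambda=0$.

If $b\bar\nu\ge1$, then every $u_v\to0$ as $\lambda\downarrow0$. Otherwise the common first factor in (3) would stay bounded away from zero along a subsequence. Then every $\delta(u_w)$ would tend to one, a contradiction. The limit at $\lambda=0$ follows from $\Pi_0\preceq\Pi_\lambda$.

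If $b\bar\nu<1$, the $u_w$ stay bounded away from zero. So $\delta(u_w)\to1$, and $u_v$ tends to the value stated for $h^2=1$. Since $\hat{\mathbf S}^{\rm c}$ has rank at most $n$,

$$
0\le\frac1m\operatorname{tr}\{\Sigma_v^{\rm c}(\Pi_\lambda-\Pi_0)\}\le\Big\{\frac{\operatorname{tr}(\mathbf S_v^{\rm c})^2}{M}\Big\}^{1/2}\Big\{\frac{n-\operatorname{tr}(\mathbf I-\Pi_\lambda)}{M}\Big\}^{1/2}.
$$

By (A.9), the right side vanishes as $\rho\to\infty$ and then $\lambda\downarrow0$.

*The bound.* Condition on the haplotype distributions, the training data and the causal set. The posterior mean $\bar{\boldsymbol\beta}$ is the oracle BLUP. On causal sites, $\mathbf e=\boldsymbol\beta-\bar{\boldsymbol\beta}$ has law $N(0,h^2\Pi_\lambda/m)$. Since $m^{-2}\operatorname{tr}(\Sigma_v^{\rm c})^2=O_p(1/M)$, we have $|\mathbf e|_v^2\to h^2u_v$ and $|\boldsymbol\beta|_v^2\to h^2$ in probability.

Standardize any nonconstant predictor $\hat y$ to variance one in population $v$. Let $\mathbf k$ be its vector of covariances with the causal genotypes. Then

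$$
|\mathbf k|^2\le\|\Sigma_v^{\rm c}\|_{\rm op}\le\{\operatorname{tr}(\Sigma_v^{\rm c})^2\}^{1/2}=o_p(m).
$$

The vector $\mathbf k$ is fixed by our conditioning, so $\mathbf k^T\mathbf e=o_p(1)$. Also $|\mathbf k^T\bar{\boldsymbol\beta}|\le|\bar{\boldsymbol\beta}|_v$, with equality for the oracle BLUP.

Applying the first fact to the oracle BLUP gives $\bar{\boldsymbol\beta}^T\Sigma_v\mathbf e=o_p(1)$, and hence $|\bar{\boldsymbol\beta}|_v^2\to h^2(1-u_v)$. The covariance of $\hat y$ with the phenotype is $\mathbf k^T\bar{\boldsymbol\beta}+\mathbf k^T\mathbf e$. This proves the bound and its attainment.

*The ordinary BLUP.* Let $\hat{\mathbf d}$ be its weights. Without conditioning on the causal set, $\boldsymbol\beta$ has covariance $h^2\mathbf I/p$. The risk of a linear estimator depends only on second moments, so $\mathrm E|\hat{\mathbf d}-\boldsymbol\beta|_v^2$ is the same as if every site were causal. If $a=b$, the trace limit and bounded convergence show that it tends to $h^2u_v$. Orthogonality of the posterior mean gives

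$$
\mathrm E|\hat{\mathbf d}-\bar{\boldsymbol\beta}|_v^2=\mathrm E|\hat{\mathbf d}-\boldsymbol\beta|_v^2-\mathrm E|\mathbf e|_v^2\to0.
$$

Since $u_v<1$, the two predictors have the same limiting accuracy. ∎

### A.6. Proof of Theorem 4.

With $b=0$, equation (3) is $-\log u_v=\sum_w\Theta_{vw}\nu_w\delta(u_w)$.

(i) Let $\boldsymbol\nu^*$ minimize $\boldsymbol\nu^T\Theta\boldsymbol\nu$ over allocations with total $\bar\nu$. Then $(\Theta\boldsymbol\nu^*)_v\ge\theta^*$ for some $\theta^*$, with equality on the support. Suppose $\nu_v^*=0$, and let $w$ be a population in the support that unites with $v$ first. Then $\Theta_{vw'}\le\Theta_{ww'}$ for all $w'$ in the support, strictly for $w'=w$. This gives $(\Theta\boldsymbol\nu^*)_v<\theta^*$, a contradiction.

Hence $\boldsymbol\nu^*$ is positive and $\Theta\boldsymbol\nu^*=\theta^*\mathbf 1$, which is the stated formula. Under $\boldsymbol\nu^*$, every $u_v$ equals the root $u^*$ of $-\log u=\theta^*\delta(u)$.

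If an allocation $\boldsymbol\nu$ has $u_v\le u^*$ for all $v$, then

$$
\sum_v\nu_v^*(-\log u_v)=\theta^*\sum_w\nu_w\delta(u_w)\le\bar\nu(-\log u^*).
$$

This forces $u_v=u^*$ for all $v$. Then $\Theta\boldsymbol\nu=\theta^*\mathbf 1$, so $\boldsymbol\nu=\boldsymbol\nu^*$.

(ii) By (1), every allocation satisfies

$$
u_v\le u_s^{\alpha_v}, \tag{A.10}
$$

with equality when the whole sample comes from $s$. For that allocation write $u_s=u=e^{-x}$. Then $x(1+\lambda e^x)=\Theta_{ss}\bar\nu$, so $x$ increases with $\bar\nu$.

For $0<\alpha<1$, the function $\alpha(1+\lambda e^x)-(1+\lambda e^{\alpha x})$ is negative at zero and increases strictly to infinity. Hence $x_w$ is well defined, and $\bar\nu>\nu_c$ holds exactly when $\alpha_w\delta(u^{\alpha_w})>\delta(u)$ for some $w$.

Suppose $\bar\nu\le\nu_c$ and some allocation has $u_s<u$. By (A.10),

$$
-\log u_s=\Theta_{ss}\sum_w\nu_w\alpha_w\delta(u_w)\le\Theta_{ss}\bar\nu\,\delta(u)=-\log u,
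$$

which is a contradiction.

Suppose instead that $\alpha_w\delta(u^{\alpha_w})>\delta(u)$, and move an amount $\varepsilon$ from $s$ to $w$. The solution of (3) is continuous in the allocation, by uniqueness and compactness. So $\alpha_w\delta(u_w)>\delta(u)$ for small $\varepsilon$. If the new $u_s$ were at least $u$, then

$$
-\log u_s=\Theta_{ss}\{(\bar\nu-\varepsilon)\delta(u_s)+\varepsilon\alpha_w\delta(u_w)\}>-\log u,
$$

again a contradiction. Thus $u_s<u$, and (A.10) gives $u_v<u^{\alpha_v}$ for every $v$. ∎
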